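# Heavy-Traffic Moments of the Maximum Population During a Busy Period in Open Jackson Networks of Single-Server Queues

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $L$ be the largest number of customers present during a busy period of a fixed open Jackson network of single-server stations. We find the asymptotic behavior of all moments of $L$ when the arrival rate is raised so that the largest load $\lambda$ tends to $1$. It depends on the number $b$ of stations that carry this load. For $b=1$ we obtain expansions with error $O((1-\lambda)^N)$ for every $N$, extending the theorem of Eschenfeldt, Gross and Pippenger on the $M/M/1$ queue. For $b\ge2$ the growth rates change: with $X=\log(1/(1-\lambda))$, the quantity $(1-\lambda)^k\,\mathrm{Ex}[L^k]$ has order $(\log X)^k/X$ if $b=2$ and order $X^k$ if $b\ge3$. In these cases we identify the leading constant and two corrections. The constants are explicit for $b=2$, and involve the escape probability of the critical network for $b\ge3$.

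**Keywords:** Queueing networks, heavy traffic, Lambert series, asymptotic expansions.

**Subject Classification:** 60K25, 90B22

## 1. Introduction

Our subject is an open Jackson network [J] of $d$ stations, each with one exponential server. Customers arrive in a Poisson stream of rate $\lambda$ and go first to station $i$ with probability $a_i$. Station $i$ serves at rate $\mu_i$. It sends a served customer to station $j$ with probability $p_{ij}$, or out of the network with probability $p_{i0}$. We assume that $P=(p_{ij})_{1\le i,j\le d}$ has spectral radius less than one, and that the mean numbers of visits $\nu=a(I-P)^{-1}$ are all positive.

Put $r_i=\nu_i/\mu_i$, and choose the unit of time so that $\max_i r_i=1$. Station $i$ then has load $\lambda r_i$. The stations with $r_i=1$ are the *bottlenecks*, and we number them $1,\dots,b$. A busy period runs from an arrival at the empty network until the network is empty again. Let $L$ be the maximum total population during a busy period. We hold $a$, $\mu$ and $P$ fixed, let $\lambda$ increase to $1$, and write
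$$h=\log\frac1\lambda,\qquad X=\log\frac1{1-\lambda}.$$

For the $M/M/1$ queue, Eschenfeldt, Gross and Pippenger [E2] proved that $\mathrm{Ex}[L]\sim X$ and $\mathrm{Ex}[L^k]\sim k!\,\zeta(k)/(1-\lambda)^{k-1}$ for $k\ge2$, and gave expansions to all orders. Their proof uses the exact distribution of $L$ to express the moments by Lambert series. These series have since been expanded in greater generality by Banerjee and Wilkerson [B1], and beyond all orders by Dorigoni and Kleinschmidt [D].

For networks, $\Pr[L\ge n]$ has been studied at fixed load. For fixed $\lambda<1$ it has order $n^{b-1}\lambda^n$ (Blanchet [B2]; see [B3, Propositions 1 and 2]), and Sezer [S] gives finer approximations to overflow probabilities for queues in series. Boucherie [B4] works with a birth-death process obtained from Norton's theorem. The total population is not in general Markovian, however: for two identical queues in series at $\lambda=1$, that process gives $2/3$ for $\Pr[L\ge2]$, while the true value is $3/4$. Popov [P] treats recurrence and transience at $\lambda=1$. Heavy-traffic moments require estimates that are sharp and uniform in both $n$ and $\lambda$, and we shall supply them.

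Let $q$ be the probability that an arriving customer ever visits a bottleneck, and put
$$Z=\prod_{j>b}\frac1{1-r_j},\qquad K=qZ,\qquad A=\mathrm{diag}(\nu)\,(I-P).$$
If $b=2$, let $M$ be the upper left $2\times2$ block of $A^{-1}$, and put
$$Q(z)=z\cdot Mz,\qquad \kappa=Z\int_0^{\pi/2}\frac{d\theta}{Q(\cos\theta,\sin\theta)}.$$
If $b\ge3$, let $p_\infty$ be the value of $\Pr[L=\infty]$ at $\lambda=1$. Its positivity is a transience statement (see [P]), which we reprove in passing and do not claim as new.

***Theorem:*** *Fix a network as above and an integer $k\ge1$, and let $\lambda\uparrow1$.*

*If $b=1$, there are constants $c_{k,i}$ and $c'_{k,i}$ such that, for every $N\ge1$,*
$$\mathrm{Ex}[L^k]=\sum_{1-k\le i<N}c_{k,i}(1-\lambda)^i+X\sum_{0\le i\le N}c'_{k,i}(1-\lambda)^i+O\big((1-\lambda)^N\big).\tag{1.1}$$
*The leading terms are*
$$\mathrm{Ex}[L]\sim KX,\qquad \mathrm{Ex}[L^k]\sim\frac{K\,k!\,\zeta(k)}{(1-\lambda)^{k-1}}\quad(k\ge2).\tag{1.2}$$

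*If $b=2$, then*
$$\mathrm{Ex}[L^k]=\frac{\kappa}{(1-\lambda)^kX}\left(\log X+\log\log X+\log\frac K\kappa+o(1)\right)^k.\tag{1.3}$$

*If $b\ge3$, then*
$$\mathrm{Ex}[L^k]=\frac{p_\infty}{(1-\lambda)^k}\left((b-2)X+(b-1)\log X+\log\frac{K(b-2)^{b-1}}{p_\infty\,(b-1)!}+o(1)\right)^k.\tag{1.4}$$

The theorem of [E2] is the case $d=1$, in which $K=1$. A second bottleneck changes the picture considerably. For two identical queues in series we have $Q(z)=z_1^2+z_1z_2+z_2^2$, and the mean no longer grows logarithmically:
$$\mathrm{Ex}[L]\sim\frac{2\pi}{3\sqrt3}\,\frac{\log X}{(1-\lambda)X}.$$
For $b\ge2$ we claim only the terms displayed, and not expansions to all orders.

The theorem rests on estimates for the distribution. Define
$$Y(l)=\begin{cases}0,&b=1,\\ \kappa^{-1}\log l,&b=2,\\ 1/p_\infty,&b\ge3,\end{cases}\qquad W_n=\frac{(b-1)!\,(e^{hn}-1)}{K\,h\,n^{b-1}}.$$
In Section 2, we shall characterize $\Pr[L\ge n]$ by a linear equation. In Sections 3 and 4, we shall prove, with error terms, that
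$$\Pr[L\ge n]\sim\frac1{Y(l)+W_n}\qquad\text{as } l=\min(n,1/h)\to\infty,\tag{1.5}$$
whatever the relative sizes of $n$ and $1/h$. Section 5 derives (1.3) and (1.4), and Section 6 derives (1.1) and (1.2). The positive constants $c$ and $C$, and those implied by $O$, may depend on the network, on $k$ and on $N$, but not on $n$ or $\lambda$.

## 2. The Equation for the Distribution

We use the Dirichlet form of the network. For the general theory of such forms for non-reversible chains, see Gaudillière and Landim [G].

Write a state $x\in\{0,1,\dots\}^d$ as $x=(z,v)$, where $z$ consists of the first $b$ coordinates. We denote the coordinate sums by $|x|$, $|z|$ and $|v|$, and call $|x|$ the *level* of $x$. For other vectors, $|\cdot|$ is Euclidean length. Put
$$w(x)=w(v)=\prod_{j>b}r_j^{x_j},\qquad m(x)=\lambda^{|x|}w(x),$$
so that $\sum_vw(v)=Z$. With $e_i$ the unit vectors and $\nabla_if(x)=f(x+e_i)-f(x)$, define
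$$\mathcal E(f,g)=\sum_xm(x)\,\nabla g(x)\cdot A\nabla f(x),\qquad \|F\|^2=\sum_xm(x)|F(x)|^2.$$
We write $\mathcal E_*$ and $\|\cdot\|_*$ for these objects at $\lambda=1$.

The column sums of $A$ are the $a_j$, and hence
$$\xi\cdot A\xi=\frac12\sum_{i,j}\nu_ip_{ij}(\xi_i-\xi_j)^2+\frac12\sum_i(a_i+\nu_ip_{i0})\xi_i^2\ge c|\xi|^2.\tag{2.1}$$
The inequality holds because every station has a route to the outside. In particular, the quadratic forms of $A^{-1}$ and $M$ are positive definite.

Let $\phi_i$ be the probability that a customer at station $i$ is at a bottleneck or will later visit one. Then $\phi_i=1$ for $i\le b$, and
$$(A\phi)_j=0\quad(j>b),\qquad \sum_{i\le b}(A\phi)_i=a\cdot\phi=q.\tag{2.2}$$

The generator of the network is
$$\mathcal Gf(x)=\lambda\sum_i(A\nabla f(x))_i-\sum_{i:\,x_i>0}r_i^{-1}(A\nabla f(x-e_i))_i.$$
Since $m(x)=\lambda r_i\,m(x-e_i)$, summation by parts gives $\mathcal E(f,g)=-\lambda^{-1}\sum m\,g\,\mathcal Gf$ for finitely supported $g$.

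Let $\mathcal F_n$ be the space of functions $g$ that take a constant value $g(\infty)$ on the levels $\ge n$, and put $[g]=g(\infty)-g(0)$. Let $u_n(x)$ be the probability, starting from $x$, of reaching a level $\ge n$ before the state $0$. Then $\mathcal Gu_n=0$ for $0<|x|<n$, and $\mathcal Gu_n(0)=\lambda\Pr[L\ge n]$. Set
$$R_n=1/\Pr[L\ge n],\qquad U_n=R_nu_n.$$
Summing by parts against $g-g(\infty)$, we obtain
$$\mathcal E(U_n,g)=[g]\quad(g\in\mathcal F_n),\qquad [U_n]=R_n.\tag{2.3}$$

***Proposition 1:*** *Let $0<\lambda\le1$. If $f\in\mathcal F_n$ satisfies $|\mathcal E(f,g)-[g]|\le\delta\|\nabla g\|$ for all $g\in\mathcal F_n$, then $|R_n-[f]|\le C\delta\sqrt{R_n}$.*

Indeed, (2.1) and (2.3) give $\|\nabla U_n\|^2\le CR_n$. The choice $g=f-U_n$ gives $\|\nabla(f-U_n)\|\le C\delta$. Finally, $[f]-R_n=\mathcal E(U_n,f-U_n)$, and the Cauchy-Schwarz inequality completes the proof.

We shall also need a discrete Hardy inequality. For $0<s<1$ and $l\le\infty$,
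$$\sum_{j\le l}s^j|g(j)-g(0)|^2\le(1-\sqrt s)^{-2}\sum_{j<l}s^j|g(j+1)-g(j)|^2.\tag{2.4}$$
This is Young's convolution inequality applied to
$$s^{j/2}(g(j)-g(0))=\sum_{i<j}s^{(j-i)/2}\,s^{i/2}(g(i+1)-g(i)).$$
Changing one coordinate at a time gives, for $s^v=\prod s_j^{v_j}$ with the $s_j$ in a fixed compact subset of $(0,1)$,
$$\sum_{|v|\le l}s^v|g(v)-g(0)|^2\le C\sum_{|v|<l}s^v|\nabla g(v)|^2.\tag{2.5}$$
In particular, for functions on the state space,
$$Z^{-1}\sum_vw(v)\,g(0,v)=g(0)+O(\|\nabla g\|_*).\tag{2.6}$$

## 3. The Distribution with One Bottleneck

***Proposition 2:*** *Let $b=1$. There are $\tau,h_0>0$ such that every $R_n$ continues analytically to $|h|\le h_0$, and, uniformly in this disc,*
$$R_n=\frac{e^{h(n+\sigma(h))}-1}{h\,\alpha(h)}+O(e^{-\tau n}).\tag{3.1}$$
*Here $\alpha$ and $\sigma$ are analytic and are real for real $h$. The function $\alpha$ has no zero in the disc, and $\alpha(0)=K$.*

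This implies (1.5) for $b=1$. We shall prove it by comparing $U_n$ with a translate of $U_{n+1}$. The comparison uses exponential weights, an idea of Combes and Thomas [C].

Allow $h$ and all functions to be complex, keeping $\mathcal E$ bilinear. For real $t=(t_1,t_2)$, put
$$w_t(x)=w(x)e^{2t_1z+2t_2|v|},\qquad \|F\|_t^2=\sum w_t|F|^2.$$

***Lemma:*** *There is $\tau>0$ with the following property. If $|h|,|t_1|,|t_2|\le3\tau$, then for each vector field $F$ there is exactly one $f=\Pi_nF\in\mathcal F_n$ with $f(0)=0$ and $\mathcal E(f,g)=\sum mF\cdot\nabla g$ for all $g\in\mathcal F_n$. It satisfies*
$$\|\nabla\Pi_nF\|_t\le C\|F\|_t.\tag{3.2}$$
*If $t'=t-(\tau,\tau)$ also lies in this range, then*
$$\|\nabla(\Pi_{n+1}F-\Pi_nF)\|_{t'}\le Ce^{-\tau n}\|F\|_t.\tag{3.3}$$

To prove the lemma, write $f_l=f(le_1)$. On level $l$ we have $w_t=e^{2t_1l}s^v$, where the numbers $s_j=r_je^{2(t_2-t_1)}$ stay away from $1$ if $\tau$ is small. Apply (2.5) to $v\mapsto f(l+1-|v|,v)$ on $|v|\le l+1$. The differences of this function are the values of $\nabla_jf-\nabla_1f$ on level $l$, so
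$$\sum_{|x|=l}w_t(x)\sum_j|f(x+e_j)-f_{l+1}|^2\le C\sum_{|x|=l}w_t(x)|\nabla f(x)|^2.\tag{3.4}$$

Suppose $f$ is a solution. Put $\omega=w_t/m$, which is an exponential function of $x$. With $l=|x|$ and a bar for complex conjugation, take
$$g(x)=\omega(x)\big(\bar f(x)-\bar f_l\big)+\sum_{i<l}\omega(ie_1)\big(\bar f_{i+1}-\bar f_i\big).$$
Then $g\in\mathcal F_n$ and $m\nabla g=w_t(\nabla\bar f+E)$, where
$$E_j(x)=(\omega(e_j)-1)\big(\bar f(x+e_j)-\bar f_{l+1}\big)+\big(e^{2(t_1-t_2)|v|}-1\big)\nabla_1\bar f(le_1).$$
We bound the first term by (3.4), and the second by
$$\sum_vs^v\big|e^{2(t_1-t_2)|v|}-1\big|^2\le C\tau^2.$$
This gives $\|E\|_t\le C\tau\|\nabla f\|_t$, with $C$ independent of small $\tau$. Hence, by (2.1),
$$(c-C\tau)\|\nabla f\|_t^2\le\mathrm{Re}\,\mathcal E(f,g)\le C\|F\|_t\|\nabla f\|_t.$$
For small $\tau$ this proves (3.2) and uniqueness. Existence follows because the equations form a finite square linear system.

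For (3.3), let $f=\Pi_{n+1}F$. Let $\tilde f$ equal $f$ below level $n$ and $f_n$ elsewhere, and put $\hat f=f-\tilde f$. The field $\nabla\hat f$ is supported on levels $n-1$ and $n$, and (3.4) gives $\|\nabla\hat f\|_{t'}\le Ce^{-\tau n}\|\nabla f\|_t$. Since $\tilde f\in\mathcal F_n\subset\mathcal F_{n+1}$, we have $\Pi_nF-\tilde f=\Pi_n(A\nabla\hat f)$. Thus $f-\Pi_nF=\hat f-\Pi_n(A\nabla\hat f)$, and (3.3) follows from (3.2). The lemma is proved.

Now let $|h|\le\tau/2$. Let $F^\circ(ie_1)=\lambda^{-i}e_1$ for $i\ge0$, with $F^\circ=0$ elsewhere. Then $\sum mF^\circ\cdot\nabla g=[g]$, so $U_n=\Pi_nF^\circ$ by (2.3). By Cramer's rule, this formula continues $U_n$ and $R_n$ analytically. Since $\|F^\circ\|_{(-\tau,3\tau)}\le C$, the lemma gives
$$\|\nabla U_n\|_{(-\tau,3\tau)}\le C,\qquad \|\nabla(U_{n+1}-U_n)\|_{(-2\tau,2\tau)}\le Ce^{-\tau n}.\tag{3.5}$$

Define $V_n(x)=\lambda U_{n+1}(x+e_1)-U_n(x)$, an element of $\mathcal F_n$. Given $g\in\mathcal F_n$, put $\tilde g(z,v)=g(\max(z-1,0),v)$. Then $\tilde g\in\mathcal F_{n+1}$ and $[\tilde g]=[g]$, so $\mathcal E(U_{n+1},\tilde g)=\mathcal E(U_n,g)$. Separating the terms with $z=0$ on the left, and using $m(x+e_1)=\lambda m(x)$ in the others, we get
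$$V_n-V_n(0)=\Pi_nF_n.$$
Here $F_n$ vanishes for $z>0$, and for $z=0$ it is $-A\nabla U_{n+1}$ with its first component replaced by zero. Therefore
$$\beta_n:=\lambda R_{n+1}-R_n=V_n(\infty)=[\Pi_nF_n]+\lambda\nabla_1U_{n+1}(0).$$

The norm $\|F_n\|_t$ does not depend on $t_1$. So (3.5) yields
$$\|F_n\|_{(3\tau,3\tau)}\le C,\qquad \|F_{n+1}-F_n\|_{(2\tau,2\tau)}\le Ce^{-\tau n}.$$
By the lemma, $\|\nabla(\Pi_{n+1}F_{n+1}-\Pi_nF_n)\|_{(2\tau,2\tau)}\le Ce^{-\tau n}$. Summation along the first axis shows that $|[f]|\le C\|\nabla f\|_{(2\tau,2\tau)}$. Together with (3.5), these bounds give $\beta_{n+1}-\beta_n=O(e^{-\tau n})$. Thus $\beta_n=\beta+O(e^{-\tau n})$, with $\beta$ analytic in $h$.

Put $\beta_0=\lambda R_1$, so that $\lambda^nR_n=\sum_{0\le i<n}\lambda^i\beta_i$. With the analytic function $\gamma=\sum_{i\ge0}\lambda^i(\beta_i-\beta)$, we obtain
$$R_n=\beta\,\frac{\lambda^{-n}-1}{1-\lambda}+\gamma\lambda^{-n}+O(e^{-\tau n}).\tag{3.6}$$

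To evaluate $\beta(0)$, take $\lambda=1$. Let $f(x)=\phi\cdot x/K$ below level $n$, and $f=n/K$ elsewhere. By (2.2), we have $A\nabla f=e_1/Z$ below level $n$, apart from an error $O(1+|v|)$ on level $n-1$. This error has bounded norm. Summing over $z$ and using (2.6), we find $\mathcal E_*(f,g)=[g]+O(\|\nabla g\|_*)$ for $g\in\mathcal F_n$. Proposition 1 gives $R_n=n/K+O(\sqrt{R_n})$, so $\beta(0)=1/K$.

In a smaller disc we may therefore define
$$\alpha=\frac{1-\lambda}{h\beta},\qquad \sigma=\frac1h\log\left(1+\frac{(1-\lambda)\gamma}\beta\right),$$
and (3.6) becomes (3.1).

## 4. The Distribution with Several Bottlenecks

***Proposition 3:*** *Let $b\ge2$. There is a constant $\eta$, with $\eta=0$ if $b=2$ and $0<\eta\le1/4$ if $b\ge3$, such that for $h>0$ and $l=\min(n,1/h)\ge4$,*
$$R_n=(Y(l)+W_n)\big(1+O(\epsilon_n)\big),\qquad \epsilon_n^2=\frac1{l^{2\eta}Y(l)}+\frac{W_n}{(1+hn)(Y(l)+W_n)}.\tag{4.1}$$

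For any $t>0$, the last fraction is at most $1/t$ if $hn\ge t$, and at most $Ce^tl^{2-b}/Y(l)$ otherwise. Thus $\epsilon_n\to0$ as $l\to\infty$, and (1.5) follows.

We shall build an approximate solution of (2.3) from two parts. An inner part, taken from the critical network, contributes $Y(l)$. An explicit outer part contributes $W_n$.

*Two inequalities.* Let $g\in\mathcal F_n$. If $n>1/h$, let $g^\circ$ be the mean of $g$ under the probability measure proportional to $m$. If $n\le1/h$, let $g^\circ=g(\infty)$. Put $\varphi=g-g^\circ$. Then
$$\|\varphi\|\le Ch^{-1}\|\nabla g\|,\qquad \sum_{x:\,x_i=j}m\varphi^2\le Ch^{-1}\|\nabla g\|^2\quad(i\le b,\ j\ge0).\tag{4.2}$$

For the first inequality, recall that the variance of a function of independent variables is at most the sum of its expected conditional variances in the separate variables (Efron and Stein [E1]). Each of these is bounded by (2.4) with $s=\lambda r_i$, which settles the case $n>1/h$. If $n\le1/h$, the set $|x|\ge n$ has probability at least $\lambda^n\ge1/e$, so replacing the mean by $g(\infty)$ costs a factor of at most $1+\sqrt e$.

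For the second inequality, use
$$m(x)\varphi(x)^2-m(x+e_i)\varphi(x+e_i)^2\le m(x)\big(h\varphi(x)^2+2|\varphi(x)||\nabla_ig(x)|\big).$$
Summing over $x_i\ge j$ and applying the first inequality gives the result.

*The critical network.* Let $\mathcal S(s)=\{x:s\le1+|x|<2s\}$. We shall construct a function $G$ of at most polynomial growth, with $G(0)=0$, that has two properties. First, for finitely supported $g$,
$$\mathcal E_*(G,g)=-g(0)+O(\|\nabla g\|_*),\quad\text{with no error term if }b\ge3.\tag{4.3}$$
Second, for all $s\ge1$,
$$\sum_{\mathcal S(s)}w\big(|\nabla G|^2+s^{-2}|G-Y(s)|^2\big)\le Cs^{-2\eta}.\tag{4.4}$$

Suppose first that $b=2$. On the continuous quadrant without its vertex, consider the field $J(z)=z/(\kappa Q(z))$. It is radial and homogeneous of degree $-1$, so it is divergence-free and tangent to the axes. Its flux out of the vertex is $1/Z$, by the definition of $\kappa$. Moreover, $MJ$ is the gradient of
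$$H(z)=\frac1{2\kappa}\left(\log Q(z)+(M_{21}-M_{12})\int_0^{\arg z}\frac{d\theta}{Q(\cos\theta,\sin\theta)}\right).$$
(A logarithm plus an angular term is familiar from the work of Varadhan and Williams [V] on Brownian motion in a wedge.)

Put $\xi(z)=A^{-1}(J(z),0)$, whose first two components form $MJ(z)$. With $z'=z+(1,1)$, define
$$G(x)=H(z')-H(1,1)+\sum_{j>2}x_j\,\xi_j(z').$$
By homogeneity,
$$\nabla G=\xi(z')+O\left(\frac{1+|v|}{(1+|z|)^2}\right),\qquad G=\kappa^{-1}\log(1+|x|)+O(1+|v|).$$
In particular, $|\nabla G|\le C(1+|v|)^2/(1+|x|)$. The set $\mathcal S(s)$ contains $O(s^2)$ values of $z$, and $w$ decays exponentially in $v$, so (4.4) holds with $\eta=0$.

Let $\hat J_i(z)$ be the flux of $J$ from the square $z+[0,1]^2$ into the square $z+e_i+[0,1]^2$. Then $\hat J(z)=J(z')+O((1+|z|)^{-2})$, so $\|A\nabla G-(\hat J,0)\|_*<\infty$. The net flux out of a square is $1/Z$ for $z=0$, and zero otherwise. Hence
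$$\sum_xw\,(\hat J,0)\cdot\nabla g=-Z^{-1}\sum_vw(v)\,g(0,v),$$
and (2.6) gives (4.3).

Suppose next that $b\ge3$. We use Pólya's urn, as Levin and Peres [L] do for simple random walk. The chain that starts at $0$ and steps from $z$ to $z+e_i$ with probability $(z_i+1)/(|z|+b)$ is uniform on $|z|=j$ after $j$ steps. Choose $v$ independently with law $w/Z$, and put $N_j=Z\binom{j+b-1}{b-1}$. Telescoping a finitely supported $g$ along the chain and applying Minkowski's inequality gives
$$\Big(N_j^{-1}\sum_{|z|=j}wg^2\Big)^{1/2}\le\sum_{i\ge j}\Big(N_i^{-1}\sum_{|z|=i}w|\nabla g|^2\Big)^{1/2},$$
where the sums over states include all $v$. Since $\sum_{i\ge j}1/N_i\le C(1+j)/N_j$, the Cauchy-Schwarz inequality yields
$$\sum_{|z|=j}wg^2\le C(1+j)\,D(j),\qquad\text{where } D(j)=\sum_{|z|\ge j}w|\nabla g|^2.\tag{4.5}$$

Take $\lambda=1$ and $g=R_n-U_n$. For $j=0$, (4.5) gives $R_n^2\le CD(0)\le CR_n$. Thus $R_n$ and $D(0)$ are bounded, and $p_\infty>0$. As $u_n$ decreases with $n$, the limit $G=\lim U_n$ exists and is bounded. It satisfies (4.3) by (2.3).

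For (4.4) we use Widman's hole-filling argument [W], with the same $g$. For an integer $j\ge1$, let $\chi$ be $0$ for $|z|\le j$, be $1$ for $|z|\ge2j$, and be linear in $|z|$ in between. By (2.3), $\mathcal E_*(g,\chi g)=0$. The states with $|z|\ge2j$ contribute at least $cD(2j)$ to this sum, and those with $|z|<j$ contribute nothing. On the rest, $|\nabla(\chi g)|\le|\nabla g|+C|g|/j$. Using (4.5), we get
$$D(2j)\le C\big(D(j)-D(2j)\big)^{1/2}D(j)^{1/2}.$$
Hence $D(2j)\le(1-c)D(j)$, and so $D(j)\le Cj^{-2\eta}$ for some $0<\eta\le1/4$, uniformly in $n$.

Letting $n\to\infty$ in this bound and in (4.5) proves (4.4) for the part of $\mathcal S(s)$ on which $|z|\ge s/2$. On the remaining part $|v|\ge s/2-1$, so its total weight is $O(e^{-cs})$. Since $G$ is bounded, (4.4) follows.

*The inner part.* Return to $\lambda<1$ and $g\in\mathcal F_n$. The function $\tilde g=\lambda^{|x|}\varphi$ decays exponentially, so (4.3) applies to it by truncation. We have
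$$\nabla_i\tilde g=\lambda^{|x|}\big(\lambda\nabla_ig-(1-\lambda)\varphi\big).$$
Thus $\|\nabla\tilde g\|_*\le C\|\nabla g\|$ by (4.2), and
$$|\mathcal E(G,g)-\mathcal E_*(G,\tilde g)|\le Ch\sum m\,(|\nabla g|+|\varphi|)\,|\nabla G|.$$
On $\mathcal S(s)$ we have $x_1<2s$, so (4.2) gives $\sum_{\mathcal S(s)}m\varphi^2\le Csh^{-1}\|\nabla g\|^2$. By (4.4), the last display is therefore at most
$$C\sum_{s=1,2,4,\dots}(hs)^{1/2}e^{-hs/2}s^{-\eta}\,\|\nabla g\|\le Ch^\eta\|\nabla g\|\le Cl^{-\eta}\|\nabla g\|.$$

Now let $\chi$ be $1$ for $1+|x|\le l/2$, be $0$ for $1+|x|\ge l$, and be linear in $|x|$ in between. Put $f_{\rm in}=\chi G+(1-\chi)Y(l)$, an element of $\mathcal F_n$. The field $\nabla(f_{\rm in}-G)$ vanishes for $1+|x|<l/4$. Also $\nabla\chi=O(1/l)$ is supported in $\mathcal S(l/4)\cup\mathcal S(l/2)$. By (4.4),
$$\sum_{|x|<n}m|\nabla(f_{\rm in}-G)|^2\le Cl^{-2\eta}+C\sum_se^{-hs}s^{-2\eta},$$
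where $s$ runs over those of $l/4,l/2,l,2l,\dots$ that do not exceed $n$. The right side is $O(l^{-2\eta})$, whether $l=n$ or $l=1/h$. Combining these estimates,
$$\mathcal E(f_{\rm in},g)=g^\circ-g(0)+O(l^{-\eta}\|\nabla g\|),\qquad [f_{\rm in}]=Y(l).\tag{4.6}$$

*The outer part.* If $n\le1/h$, put $f_{\rm out}=0$. In this case $g^\circ=g(\infty)$ and $W_n\le Cl^{2-b}\le Cl^{-2\eta}$.

If $n>1/h$, define
$$\psi(x)=\prod_i\big(1+(\lambda^{-1}-1)\phi_i\big)^{x_i}.$$
Then $\nabla\psi=(\lambda^{-1}-1)\psi\,\phi$. The function $\lambda^{|x|}\psi(x)$ depends only on $v$, and lies between $1-h|v|$ and $1$. Thus $m\psi$ is constant in the bottleneck directions, and (2.2) and telescoping give
$$\mathcal E(\psi,g)=(\lambda^{-1}-1)\sum_{i\le b}(A\phi)_i\sum_{x_i=0,\ |x|<n}m\psi\,\big(g(\infty)-g(x)\big).\tag{4.7}$$
The total weight in the inner sum does not depend on $i$. Since $1/n<h$, it is
$$B=\sum_{|v|<n}(m\psi)(0,v)\binom{n-|v|+b-2}{b-1}=\frac{Zn^{b-1}}{(b-1)!}\big(1+O(h)\big).$$

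Write $g(\infty)-g(x)=g(\infty)-g^\circ-\varphi(x)$. Over the range of the inner sum,
$$\sum m\psi^2\le\sum w\lambda^{-|x|}\le Cn^{b-2}e^{hn}/h.$$
So (4.2) and the Cauchy-Schwarz inequality give, over the same range,
$$\Big(B^{-1}\sum m\psi|\varphi|\Big)^2\le\frac{Ce^{hn}}{h^2n^b}\|\nabla g\|^2\le\frac{CW_n}{hn}\|\nabla g\|^2.$$

Put $B'=(\lambda^{-1}-1)qB$. Let $f_{\rm out}=\psi/B'$ below level $n$, and $f_{\rm out}=\lambda^{-n}/B'$ elsewhere. Below level $n$, the fields $\nabla f_{\rm out}$ and $\nabla\psi/B'$ differ only on level $n-1$, and there by $O(\lambda^{-n}h(1+|v|)/B')$. This difference has squared norm $O(e^{hn}n^{1-b})=O(hW_n)$. Dividing (4.7) by $B'$, we conclude that
$$\mathcal E(f_{\rm out},g)=g(\infty)-g^\circ+O\left(\Big(hW_n+\frac{W_n}{hn}\Big)^{1/2}\|\nabla g\|\right),\qquad [f_{\rm out}]=W_n\big(1+O(h)\big).\tag{4.8}$$

Finally, let $f=f_{\rm in}+f_{\rm out}$ and $\rho=Y(l)+W_n$. Note that $\epsilon_n$ is bounded and $h\le1/l\le C\epsilon_n^2$. In both ranges of $n$, we have shown that $[f]=\rho(1+O(\epsilon_n))$ and that Proposition 1 applies with $\delta=C\epsilon_n\sqrt\rho$. Hence $|R_n-\rho|\le C\epsilon_n(\rho+\sqrt{\rho R_n})$. Equivalently, $|\sqrt{R_n/\rho}-1|\le C\epsilon_n$, which proves (4.1).

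## 5. The Leading Terms of the Moments

Here $b\ge2$, and we shall prove (1.3) and (1.4). Put
$$Y=Y(1/h),\qquad \Lambda=\frac{KYh^{2-b}}{(b-1)!},$$
so that $\Lambda\to\infty$. Let $T$ be the largest root of $e^T=\Lambda T^{b-1}$. Then
$$T=\log\Lambda+(b-1)\log\log\Lambda+o(1),\tag{5.1}$$
and $W_n/Y=y(hn)$, where
$$y(t)=e^{t-T}(T/t)^{b-1}(1-e^{-t}).$$
Let $\Phi(t)=Y\Pr[hL>t]$. This equals $Y/R_n$ for $n=\lfloor t/h\rfloor+1$, and
$$\frac{Yh^k\,\mathrm{Ex}[L^k]-T^k}{kT^{k-1}}=\int_0^\infty(t/T)^{k-1}\big(\Phi(t)-\mathbf 1_{t<T}\big)\,dt.\tag{5.2}$$
We shall show that this integral tends to zero.

For fixed $0<t\le1$ we have $t/h\le l\le1/h$. So $Y(l)\sim Y$ and $W_n=o(Y)$, and $\Phi(t)\to1$ by (1.5). If $b\ge3$, then $\Phi\le1/p_\infty$. If $b=2$, then (1.5) and $R_n\ge1$ give $R_n\ge c(1+\log l)$, whence $\Phi(t)\le C(1+\log(1/t))$. By dominated convergence, the range $t\le1$ contributes $o(1)$.

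For $t\ge1$, Proposition 3 gives
$$\Phi(t)=\frac{1+O(\epsilon_n)}{1+y(hn)},\qquad \epsilon_n\le\epsilon+\sqrt{y(hn)},\qquad \epsilon=h^\eta Y^{-1/2}.$$
Here $\epsilon_n\to0$ uniformly, and $\epsilon T\to0$ by (5.1). In particular, for fixed real $s$,
$$\Phi(T+s)\to\frac1{1+e^s}.\tag{5.3}$$

Both $t/T$ and $T/t$ are at most $1+|t-T|$. Hence $y(hn)\le Ce^{(t-T)/2}$ for $1\le t\le T$, and $y(hn)\ge ce^{(t-T)/2}$ for $t\ge T$. It follows that
$$|\Phi(t)-\mathbf 1_{t<T}|\le Ce^{-|t-T|/4}+C\epsilon\,\mathbf 1_{t<T}\qquad(t\ge1).$$
The second term contributes $O(\epsilon T)=o(1)$ to (5.2). The first allows us to use dominated convergence in $s=t-T$. The limit of (5.2) is therefore
$$\int_{-\infty}^\infty\left(\frac1{1+e^s}-\mathbf 1_{s<0}\right)ds=0,$$
since the integrand is odd. We have proved that
$$\mathrm{Ex}[L^k]=\frac{(T+o(1))^k}{Yh^k}.$$
Substituting (5.1), the value of $Y$, and $h=(1-\lambda)(1+O(h))$ gives (1.3) and (1.4).

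Formula (5.3) also describes the busy periods that produce these moments. The event $L>1/h$ has probability asymptotic to $1/Y$. Given this event, $hL-T$ converges in distribution to the standard logistic law.

## 6. The Complete Asymptotic Expansions

Here $b=1$, and we shall prove (1.1) and (1.2). As in [E2], we start from
$$\mathrm{Ex}[L^k]=\sum_{n\ge1}\frac{\Delta_k(n)}{R_n},\qquad \Delta_k(n)=n^k-(n-1)^k.$$
Let $\tilde R_n$ be the main term in (3.1), and put $E_n=1/R_n-1/\tilde R_n$. Fix a large $n_0$, with $|\sigma|\le n_0/2$ on $|h|\le h_0$ and $1/(2n_0)\le h_0$. Define the shifted Lambert series
$$S_j(h,u)=\sum_{n\ge0}\frac{(n+u)^j}{e^{h(n+u)}-1}.$$
Expanding $\Delta_k(n)$ in powers of $n+\sigma$ gives
$$\begin{aligned}\mathrm{Ex}[L^k]={}&\sum_{1\le n<n_0}\frac{\Delta_k(n)}{R_n}+\sum_{n\ge n_0}\Delta_k(n)E_n\\&+h\alpha\sum_{0\le j<k}\binom kj\big((-\sigma)^{k-j}-(-\sigma-1)^{k-j}\big)\,S_j(h,n_0+\sigma).\end{aligned}\tag{6.1}$$

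The first sum is analytic at $h=0$, since $R_n\ge1$ there.

For the second sum, we have $|\tilde R_n|\ge cn$ on the interval $0\le h\le h_0$. The same bound holds on the disc $|h|\le1/(2n)$, because $|e^s-1|\ge|s|/4$ for $|s|\le1$. If $n_0$ is large enough, (3.1) now shows that $E_n$ is analytic on this disc and is $O(e^{-\tau n})$ on both sets. By Cauchy's estimate, its Taylor coefficients satisfy $|E_{n,i}|\le C(2n)^ie^{-\tau n}$. Consequently
$$E_n(h)=\sum_{0\le i<N}E_{n,i}h^i+O\big((nh)^Ne^{-\tau n}\big)\qquad(0\le h\le h_0).$$
For $h\le1/(4n)$ this follows by summing the Taylor series. For larger $h$, each term separately satisfies the error bound. Multiplying by $\Delta_k(n)$ and summing over $n$ shows that the second sum in (6.1) has an asymptotic power series in $h$.

For the third sum we use the standard Mellin transform method (see [F], and compare [B1]). With $\zeta(s,u)$ the Hurwitz zeta function,
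$$S_j(h,u)=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,s=j+2}\Gamma(s)\,\zeta(s)\,\zeta(s-j,u)\,h^{-s}\,ds.$$
In vertical strips $\Gamma$ decays exponentially, while the zeta functions grow at most polynomially, uniformly for $u$ in a compact subset of $(0,\infty)$. Moving the line to $\mathrm{Re}\,s=-N-1/2$ gives, with the same uniformity,
$$S_j(h,u)=P_j(h,u)+\sum_{0\le i\le N}\frac{(-1)^i}{i!}\zeta(-i)\,\zeta(-i-j,u)\,h^i+O(h^{N+1/2}),\tag{6.2}$$
where
$$P_0=\frac1h\left(\log\frac1h-\frac{\Gamma'(u)}{\Gamma(u)}\right),\qquad P_j=\frac{j!\,\zeta(j+1)}{h^{j+1}}+\frac{\zeta(1-j,u)}h\quad(j\ge1).$$

Every coefficient in (6.2) is analytic in $u>0$. We may thus substitute $u=n_0+\sigma(h)$ and expand in $h$. Then (6.1) becomes an expansion to all orders in the functions $h^i$, for $i\ge1-k$, and $h^i\log(1/h)$, for $i\ge0$. The ratio $h/(1-\lambda)$ is analytic at $\lambda=1$ and equals $1$ there, so this expansion can be rewritten as (1.1).

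Finally, the dominant term of (6.1) is the one with $j=k-1$, namely $h\alpha k\,S_{k-1}(h,n_0+\sigma)$. Since $\alpha(0)=K$, formula (6.2) gives (1.2). This completes the proof of the theorem.

## 7. References

[B1] S. Banerjee and B. Wilkerson, "Lambert Series and $q$-Functions near $q=1$", arXiv:1602.01085.

[B2] J. Blanchet, "Optimal Sampling of Overflow Paths in Jackson Networks", *Math. Oper. Res.*, 38 (2013) 698–719.

[B3] J. Blanchet, K. Leder and Y. Shi, "Analysis of a Splitting Estimator for Rare Event Probabilities in Jackson Networks", arXiv:1007.5030.

[B4] R. J. Boucherie, "On the Cycle Maximum of Birth-Death Processes and Networks of Queues", arXiv:2205.15929.

[C] J. M. Combes and L. Thomas, "Asymptotic Behaviour of Eigenfunctions for Multiparticle Schrödinger Operators", *Comm. Math. Phys.*, 34 (1973) 251–270.

[D] D. Dorigoni and A. Kleinschmidt, "Resurgent Expansion of Lambert Series and Iterated Eisenstein Integrals", arXiv:2001.11035.

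[E1] B. Efron and C. Stein, "The Jackknife Estimate of Variance", *Ann. Statist.*, 9 (1981) 586–596.

[E2] P. Eschenfeldt, B. Gross and N. Pippenger, "Asymptotic Behavior of the Moments of the Maximum Queue Length During a Busy Period", arXiv:1106.3590.

[F] P. Flajolet, X. Gourdon and P. Dumas, "Mellin Transforms and Asymptotics: Harmonic Sums", *Theoret. Comput. Sci.*, 144 (1995) 3–58.

[G] A. Gaudillière and C. Landim, "A Dirichlet Principle for Non Reversible Markov Chains and Some Recurrence Theorems", arXiv:1111.2445.

[J] J. R. Jackson, "Networks of Waiting Lines", *Oper. Res.*, 5 (1957) 518–521.

[L] D. A. Levin and Y. Peres, "Pólya's Theorem on Random Walks via Pólya's Urn", *Amer. Math. Monthly*, 117 (2010) 220–231.

[P] S. Popov, "Recurrence and Transience of Open Jackson Networks with Balanced Nodes", arXiv:2609.31183.

[S] A. D. Sezer, "Hitting Probabilities of Constrained Random Walks Representing Tandem Networks", arXiv:2105.05474.

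[V] S. R. S. Varadhan and R. J. Williams, "Brownian Motion in a Wedge with Oblique Reflection", *Comm. Pure Appl. Math.*, 38 (1985) 405–443.

[W] K.-O. Widman, "Hölder Continuity of Solutions of Elliptic Systems", *Manuscripta Math.*, 5 (1971) 299–308.
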